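# Sampling Efficiency between Subpopulations in Disease Surveillance: The Optimal Ratio for Exact Binomial Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two subpopulations that can be sampled to detect an outbreak of an endemic disease with the exact binomial test. Stoepker (2024) showed, under some assumptions, that the sample from the subpopulation at higher risk can be reduced by the ratio of the outbreak prevalences, at a small loss of power. We determine the best ratio that is valid for all tests with level at most 1/2 and power at least 1/2. For any two subpopulations, every sample size that exceeds the reduced size by an explicit constant loses no power. The constant depends only on the prevalences. Its term accounting for the saw-toothed power curve has the best universal coefficient. Under Stoepker's assumptions our ratio is the larger of two quotients of Kullback–Leibler divergences, and it is strictly smaller than the earlier ratio. The proofs rest on a monotonicity property of the divergence between the median and the other quantiles of a beta distribution.

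## 1 Introduction

A surveillance programme for an endemic disease must decide whom to sample. Subpopulations such as age cohorts or travellers differ in their usual prevalence and in how strongly an outbreak affects them. A small sample from a well-chosen group can therefore be as informative as a large sample from another. Stoepker (2024) made this precise for the exact binomial test. When the group at higher risk has at least as large a relative increase in prevalence, the sample may be scaled down by the ratio of the outbreak prevalences, and little power is lost.

The practical message of this paper is that the saving can be much larger, and that no power need be given up. In one example below, a sample of 3001 subjects is matched by every sample of at least 770 subjects from a second group, where the earlier rule prescribes 1500. The word "every" matters, because the power of the exact test is not monotone in the sample size.

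We study the static setting, in which a single sample is tested against a known baseline prevalence.

**Contributions.** Our main results concern tests with level at most 1/2 and power at least 1/2. Theorem 1 gives a finite-sample power comparison between any two subpopulations, with a ratio $\kappa$ and an explicit additive constant. Theorem 2 shows that $\kappa$ is optimal for every pair of subpopulations. It also shows that the coefficient of the saw-tooth term cannot be lowered uniformly over all pairs.

The additive constant can outweigh the improved ratio in nearly proportional outbreaks. Theorem 3 covers that case: it recovers the earlier theorem under weaker conditions and gives a condition under which rounding up removes its loss of power. Theorem 4, from which Theorem 1 follows, locates the required sample size of a single test up to additive errors that depend on neither the level nor the power.

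**Related work.** The closest result is Theorem 1 of Stoepker (2024), which builds on Hoeffding (1956) and Anderson and Samuels (1967). The saw-toothed power curve is discussed by Chernick and Liu (2002). Approximate sample sizes for the same problem are classical in acceptance sampling (Hald, 1967).

It is well known that divergences govern *asymptotic* efficiency (Chernoff, 1952; Hodges and Lehmann, 1956; Bahadur, 1960; Hoeffding, 1965), and the form of $\kappa$ comes from this theory. Mu et al. (2021) show that the large-sample exchange rate in the Blackwell order is an extremal ratio of Rényi divergences of all orders. For proportional outbreaks that rate gives no saving; see Remark 1. Finite-sample bounds for general distributions are given by Pensia et al. (2024) and Bruno et al. (2026). They determine the sample size up to constant factors, or to first order when one error probability vanishes. We treat only Bernoulli observations, but our errors are additive.

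Alfers and Dinges (1984) and Zubkov and Serov (2013) bracket binomial tails between normal tails whose thresholds differ by one case. An uncertainty of one case is as large as the saw-tooth effect we want to measure. We therefore prove a different bracket, centred at the median of a beta distribution. This median has been studied by Peizer and Pratt (1968), Kerman (2011) and Lyon (2026), and we claim no priority for the bound with constant 1/3 that appears in our proof. Our treatment of the median adapts the pairing of level points used by Berg and Pedersen (2006) for the gamma distribution. The sign-change arguments are in the tradition of Karlin (1968); see Arab et al. (2021) for their use with beta distributions.

## 2 Static population sampling

Subpopulation $j\in\{1,2\}$ has baseline prevalence $p_j$ and outbreak prevalence $q_j$, where $0<p_j<q_j<1$. The number of cases in a sample of size $n$ is binomial. Write $F_{n,p}$ for the binomial distribution function. The exact test $\psi_{j,n,\alpha}$ at level $\alpha\in(0,1)$ declares an outbreak when the number of cases exceeds the critical value $F_{n,p_j}^{-1}(1-\alpha)$. Its power at prevalence $q_j$ is denoted by $\mathcal P(\psi_{j,n,\alpha})$.

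Stoepker (2024) assumes

$$
p_2<p_1,\qquad \frac{q_1}{q_2}\ge\frac{p_1}{p_2}, \tag{1}
$$

together with

$$
q_2\le\tfrac12,\qquad \alpha\le\tfrac12-\sqrt{\frac1{2en_2p_2(1-p_2)}},\qquad \mathcal P(\psi_{2,n_2,\alpha})\ge\tfrac12+\sqrt{\frac2{en_2q_2(1-q_2)}}, \tag{2}
$$

and proves that $n_1=(q_2/q_1)n_2$ satisfies

$$
\mathcal P(\psi_{1,\lfloor n_1\rfloor,\alpha})>\mathcal P(\psi_{2,n_2,\alpha})-\sqrt{\frac{q_1}{2e\lfloor n_1\rfloor(1-q_1)}}\;\mathbf 1\{n_1\notin\mathbb N\}. \tag{3}
$$

To state our result, let $D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and define

$$
\Lambda_j(s)=-\log\big(p_j^{1-s}q_j^s+(1-p_j)^{1-s}(1-q_j)^s\big),\qquad \kappa=\sup_{0<s<1}\frac{\Lambda_2(s)}{\Lambda_1(s)}.
$$

We also need the log odds ratio $\delta_j=\log\frac{q_j(1-p_j)}{p_j(1-q_j)}$ and the constants

$$
h_j=\frac{\delta_j}{\min\{D(p_j\|q_j),D(q_j\|p_j)\}},\qquad \gamma_j=2+\frac1{3\min\{p_j(1-p_j),\,q_j(1-q_j)\}}.
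$$

**Theorem 1.** *Consider any two subpopulations, and let $n_2\in\mathbb N$ and $\alpha$ satisfy*

$$
\alpha\le\tfrac12\le\mathcal P(\psi_{2,n_2,\alpha}). \tag{4}
$$

*Then the inequality*

$$
\mathcal P(\psi_{1,n,\alpha})\ge\mathcal P(\psi_{2,n_2,\alpha}) \tag{5}
$$

*holds*

*(i) for every integer $n\ge\kappa(n_2+\gamma_2)+h_1$;*

*(ii) for at least one positive integer $n\le\kappa(n_2+\gamma_2)+2/p_1+q_1h_1+2$.*

*If $\delta_1\ge\delta_2$, then*

$$
\kappa=\max\left\{\frac{D(p_2\|q_2)}{D(p_1\|q_1)},\ \frac{D(q_2\|p_2)}{D(q_1\|p_1)}\right\}. \tag{6}
$$

*Under (1) we have $\delta_1\ge\delta_2$ and*

$$
\kappa\le\frac{q_2}{q_1}\cdot\frac{1-p_1}{1-p_2}<\frac{q_2}{q_1}. \tag{7}
$$

All proofs are given in Section 6. Compared with (3), the conclusion (5) has no negative term, condition (4) is weaker than (2), and assumption (1) is not needed. When (1) does hold, the ratio is strictly smaller. The improvement can be an arbitrarily large factor: if $q_2\downarrow p_2$ with the other prevalences fixed, then $\kappa\to0$, while $q_2/q_1$ stays bounded away from zero.

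The term $h_1$ pays for the saw-tooth. For $q_1$ close to $p_1$ it is approximately $2/(q_1-p_1)$. Part (ii) shows that, for a rare disease and a small relative increase, most of this cost is avoided by choosing the sample size well.

**Theorem 2.** *(i) Fix any two subpopulations, any $\kappa'<\kappa$ and any constant $C$. There are $\alpha$ and $n_2$ satisfying (4) such that (5) fails for every $n\le\kappa'n_2+C$.*

*(ii) Fix any $p_2\in(0,1)$ and $\vartheta<1$. There are prevalences satisfying (1) with $q_1/p_1=q_2/p_2$, and $\alpha,n_2$ satisfying (4), such that (5) fails for some integer $n\ge\kappa(n_2+\gamma_2)+\vartheta h_1$.*

For a rare disease and a proportional outbreak, $\kappa$ is close to $q_2/q_1$. It can then be better to keep the critical value of the second test, which avoids the additive constant.

**Theorem 3.** *Assume (1), and put $n_1=(q_2/q_1)n_2$ and $c=F^{-1}_{n_2,p_2}(1-\alpha)$. Suppose that*

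$$
c\ge n_2p_2,\qquad \mathcal P(\psi_{2,n_2,\alpha})\ge\tfrac12. \tag{8}
$$

*Then (3) holds. Moreover, (5) holds strictly for every integer $n$ with*

$$
n_1\le n\le\frac{p_2}{p_1}n_2+\frac{c-n_2p_2}{2}\Big(1-\frac{p_2}{p_1}\Big). \tag{9}
$$

*In particular, $n=\lceil n_1\rceil$ loses no power if $(c-n_2p_2)(1-p_2/p_1)\ge2$.*

Condition (2) implies (8), by Lemma 2(iii) of Stoepker (2024). Theorem 3 thus contains the earlier theorem.

**Remark 1.** The power condition in (4) cannot simply be dropped. Let $q_j=\nu p_j$ for both $j$, and take $\alpha=p_2^{n_2}$. The second test has power $\nu^{n_2}\alpha$. The likelihood ratio of $n$ observations from subpopulation 1 is at most $\nu^n$, so the first test has power at most $\nu^n\alpha$. Hence (5) forces $n\ge n_2$, however large $p_1/p_2$ is.

## 3 Sample size within one subpopulation

Let $z_u$ be the $u$-quantile of the standard normal distribution. For $\alpha,\beta\in(0,\frac12]$ define

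$$
N_j(\alpha,\beta)=\inf_{0<s<1}\frac{(1-s)z_\alpha^2+sz_\beta^2}{2\Lambda_j(s)}. \tag{10}
$$

For a shift of a normal mean, the analogue of (10) is the textbook sample size formula. For the exact binomial test it is correct up to additive constants.

**Theorem 4.** *Let $\alpha,\beta\in(0,\frac12]$ and $N_j=N_j(\alpha,\beta)$. The inequality $\mathcal P(\psi_{j,n,\alpha})\ge1-\beta$*

*(i) fails for every positive integer $n<N_j-\gamma_j$;*

*(ii) holds for every integer $n\ge N_j+h_j$;*

*(iii) holds for at least one positive integer $n\le N_j+2/p_j+q_jh_j+2$.*

The ratio $\kappa$ has to serve all levels and powers at once. When a particular test satisfying (4) is to be matched, Theorem 4 with $j=1$ and $\beta=1-\mathcal P(\psi_{2,n_2,\alpha})$ bounds the required sample size from both sides.

## 4 Case study: three pairs of subpopulations

The table takes $\alpha=0.05$. In each row the second test has power close to $0.8$. The last column is the threshold of Theorem 1(i), rounded up to a multiple of ten.

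| $(p_2,q_2)$ | $(p_1,q_1)$ | $n_2$ | $q_2/q_1$ | $\kappa$ | $\lfloor n_1\rfloor$ in (3) | (5) holds for all $n\ge$ |
|---|---|---|---|---|---|---|
| (0.01, 0.015) | (0.015, 0.03) | 3001 | 0.500 | 0.203 | 1500 | 770 |
| (0.10, 0.11) | (0.40, 0.44) | 6000 | 0.250 | 0.164 | 1500 | 1040 |
| (0.01, 0.015) | (0.015, 0.0225) | 3001 | 0.667 | 0.663 | 2000 | 2300 |

In the first row the outbreak affects subpopulation 1 more than proportionally, and the earlier sample size is nearly halved. The second row shows a gain for a proportional outbreak of a common disease.

The third row has the prevalences of Figure 1 in Stoepker (2024). Here Theorem 1(i) gives a size beyond which no tooth of the power curve drops below the target, but that size exceeds $n_1$. Theorem 3 applies with $c=39$ and shows that $n=2001$ and $n=2002$ both give strictly more power than the second test.

## 5 Final remarks

When the odds ratio in subpopulation 1 is at least that in subpopulation 2, formula (6) has a simple reading. Its two quotients are the reciprocals of the Hodges–Lehmann and Bahadur efficiencies. Under (4), the less favourable of these two asymptotic efficiencies is valid in finite samples, up to an additive constant.

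We do not claim that $\gamma_j$, or the additive term in Theorem 1(ii), is optimal. Our results also do not address the run lengths of CUSUM charts, which Stoepker (2024) treats by approximation.

## 6 Mathematical derivations

### 6.1 Proof of Theorems 1 and 4

We first state three lemmas, which are proved at the end of this section. For real $k,m\ge1$ put $n=k+m-1$. Let $I$ be the distribution function of the $\mathrm{Beta}(k,m)$ law, $x_u$ its $u$-quantile, and $\mu=\mu(k,m)$ its median. Define

$$
n'=\frac{km}{n\mu(1-\mu)}.
$$

For integers $k,m$, the *design* $(k,m)$ rejects when there are at least $k$ cases among $n$ subjects. Its rejection probability at prevalence $x$ is $I(x)$. If its size is at most $\alpha$, then the exact test with the same $n$ has at least its power.

**Lemma 1.** *For real $k,m\ge1$:*

*(i) $k-1<n\mu<k$, and $n'\le n+2+\dfrac1{3\mu(1-\mu)}$;*

*(ii) $\partial_k\big(n(1-\mu)\big)>0$, and $\partial_m(nx_u)>0$ for $u\ge\frac12$;*

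*(iii) $(nx_u-k+1)/\sqrt{1-x_u}$ is nonincreasing in $m$ for every $u\in(0,1)$.*

The next lemma is the main tool.

**Lemma 2.** *Fix $u\in(0,1)$. On $k,m\ge1$, the quantity $nD(\mu\|x_u)$ is nondecreasing in both parameters, and $n'D(\mu\|x_u)$ is nonincreasing in both. Moreover,*

$$
nD(\mu\|x_u)\le\frac{z_u^2}2\le n'D(\mu\|x_u). \tag{11}
$$

We drop the index $j$ when only one subpopulation is involved. For $s\in[0,1]$ define $t_s\in[p,q]$ by $\operatorname{logit}t_s=\operatorname{logit}p+s\delta$. Expanding the logarithms gives the standard identity

$$
(1-s)D(y\|p)+sD(y\|q)=\Lambda(s)+D(y\|t_s). \tag{12}
$$

**Lemma 3.** *Let $N=N(\alpha,\beta)$.*

*(i) There is $t\in[p,q]$ with $ND(t\|p)=z_\alpha^2/2$ and $ND(t\|q)=z_\beta^2/2$. If $y\in[p,q]$ and $M\ge0$ satisfy $MD(y\|p)\ge z_\alpha^2/2$ and $MD(y\|q)\ge z_\beta^2/2$, then $N\le M$. If both are equalities, then $N=M$.*

*(ii) $\Lambda(s)\ge s(1-s)\,\delta/h$ for $s\in[0,1]$.*

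*(iii) If $\delta_1\ge\delta_2$, then (6) holds.*

**Proof of Theorem 4.** Suppose the exact test has power at least $1-\beta$. It is then a design with $I(p)\le\alpha\le\frac12\le1-\beta\le I(q)$, so $p\le\mu\le q$. The upper bound in (11), at $u=I(p)$ and at $u=I(q)$, gives $n'D(\mu\|p)\ge z_\alpha^2/2$ and $n'D(\mu\|q)\ge z_\beta^2/2$. By Lemmas 3(i) and 1(i), $N\le n'\le n+\gamma$. This proves (i).

Conversely, the lower bound in (11) shows that a design has size at most $\alpha$ and power at least $1-\beta$ whenever

$$
p\le\mu\le q,\qquad nD(\mu\|p)\ge z_\alpha^2/2,\qquad nD(\mu\|q)\ge z_\beta^2/2. \tag{13}
$$

Take $t=t_s$ from Lemma 3(i). For a positive integer $n\ge N$ let $J_n=[y_-,y_+]$, where

$$
y_-=t-\Big(1-\frac Nn\Big)\frac{D(t\|p)}{s\delta},\qquad y_+=t+\Big(1-\frac Nn\Big)\frac{D(t\|q)}{(1-s)\delta},
$$

and $0/0$ is read as $0$. By convexity,

$$
D(y\|p)\ge D(t\|p)+s\delta(y-t),\qquad D(y\|q)\ge D(t\|q)-(1-s)\delta(y-t).
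$$

Taking $y=p$ in the first inequality and $y=q$ in the second shows that $J_n\subseteq[p,q]$. The same inequalities show that (13) holds for any design with median in $J_n$ and sample size at least $n$. If $0<s<1$, then (12) and Lemma 3(ii) give

$$
|J_n|=\Big(1-\frac Nn\Big)\frac{\Lambda(s)}{s(1-s)\delta}\ge\frac{n-N}{nh}. \tag{14}
$$

For $s\in\{0,1\}$ the same lower bound follows from the definition of $h$.

To prove (ii), consider the designs with a fixed sample size $n$. By Lemma 1(ii), for $m\ge2$,

$$
n\mu(k+1,m-1)<(n+1)\mu(k+1,m)<n\mu(k,m)+1.
$$

By Lemma 1(i), $\mu(1,n)<1/n$ and $\mu(n,1)>1-1/n$. Every closed subinterval of $[0,1]$ of length $1/n$ therefore contains the median of one of these designs. By (14), this applies to $J_n$ when $n\ge N+h$.

To prove (iii), put $n_0=\lceil N+qh\rceil$ and write $J_{n_0}=[y_-,y_+]$. By (14), $y_+-y_-\ge q/n_0$. Let $k=\lceil n_0y_+\rceil+1$, and let $n\ge k$ be the least integer with $\mu=\mu(k,n-k+1)\le y_+$. Lemma 1(i) shows that $n$ exists and that

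$$
n_0\le\frac{k-1}{y_+}<n\le\Big\lceil\frac k{y_+}\Big\rceil<n_0+\frac2p+1<N+qh+\frac2p+2.
$$

We also have $n\mu>(n-1)y_+$. For $n>k$ this follows from Lemma 1(ii) and the minimality of $n$, and for $n=k$ it follows from Lemma 1(i). Hence $\mu>y_+-q/n_0\ge y_-$, so (13) holds. ∎

**Proof of Theorem 1.** Put $\beta=1-\mathcal P(\psi_{2,n_2,\alpha})\in(0,\frac12]$. By (10) and Theorem 4(i),

$$
N_1(\alpha,\beta)\le\kappa N_2(\alpha,\beta)\le\kappa(n_2+\gamma_2).
$$

Statements (i) and (ii) now follow from Theorem 4(ii) and (iii). Formula (6) is Lemma 3(iii).

Assume (1) and put $r_j=p_j/q_j$, so that $r_1\le r_2$ and $q_1>q_2$. We have

$$
\delta_j=\int_{r_j}^1\frac{dy}{y(1-q_jy)},\qquad D(p_j\|q_j)=q_j\int_{r_j}^1\frac{(y-r_j)\,dy}{y(1-q_jy)},\qquad D(q_j\|p_j)=q_j\int_{r_j}^1\frac{(1-y)\,dy}{y(1-q_jy)}.
$$

The first formula gives $\delta_1\ge\delta_2$. For $r_2\le y\le1$,

$$
\frac{1-q_1y}{1-q_2y}\le\frac{1-q_1r_2}{1-p_2}\le\frac{1-p_1}{1-p_2}.
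$$

Comparing the integrands bounds both quotients in (6) as stated in (7). ∎

### 6.2 Proof of Theorem 2

(i) We may assume $\kappa'>0$. Choose $s\in(0,1)$ with $\Lambda_2(s)/\Lambda_1(s)>\kappa'$, and let $t=t_s$ for subpopulation 1. For $\lambda>0$ define $\alpha,\beta<\frac12$ by

$$
z_\alpha^2/2=\lambda D(t\|p_1),\qquad z_\beta^2/2=\lambda D(t\|q_1).
$$

Then $N_1=\lambda$ by Lemma 3(i), and $N_2\le\lambda\Lambda_1(s)/\Lambda_2(s)$ by (10) and (12). By Theorem 4(ii), the second test with $n_2=\lceil N_2+h_2\rceil$ has power at least $1-\beta$. By Theorem 4(i), inequality (5) then requires $n\ge\lambda-\gamma_1$. For large $\lambda$ this exceeds $\kappa'n_2+C$.

(ii) Write $p=p_2$. We first take both subpopulations equal to $(p,q)$, with $q$ to be chosen. For $x<y$ put

$$
\tau(x,y)=\frac{\log(1-x)-\log(1-y)}{\operatorname{logit}y-\operatorname{logit}x}.
$$

This is the average of the logistic function over $[\operatorname{logit}x,\operatorname{logit}y]$. It is therefore continuous, increasing in $y$, and strictly between $x$ and $y$. Also, $\tau(p,q)=p+D(p\|q)/\delta$.

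Fix $\varepsilon\in(0,\frac12)$ with $\vartheta<1-2\varepsilon$. There are arbitrarily large integers $r$ for which $i=\lfloor rp\rfloor$ satisfies $rp-i<\varepsilon$. For such $r$, choose $q$ with $\tau(p,q)=p+(1-2\varepsilon)/r$. As $r\to\infty$ we have $q\to p$ and $D(q\|p)/D(p\|q)\to1$. Thus $h\sim r/(1-2\varepsilon)$, while $\gamma$ stays bounded. Fix $r$ so large that $r>\gamma+\vartheta h$. Since $i\le rp$ and $r\tau(p,q)<i+1$, we can choose $t\in(p,q)$ near $p$ with

$$
i<r\tau(p,t),\qquad r\tau(t,q)<i+1. \tag{15}
$$

Let $S_n$ be the number of cases among $n$ subjects. Put $k=\lceil n_2t\rceil$ and $\alpha=\mathbb P_p(S_{n_2}\ge k)$, and let $n_2\to\infty$. Both error probabilities of the second test tend to zero, so (4) eventually holds. For a fixed integer $l$,

$$
\frac{\mathbb P_x(S_{n_2+r}=k+l)}{\mathbb P_x(S_{n_2}=k)}\longrightarrow\Big(\frac xt\Big)^l\Big(\frac{1-x}{1-t}\Big)^{r-l}.
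$$

Whenever $k'/n\to t$, the ratios $\mathbb P_p(S_n\ge k')/\mathbb P_p(S_n=k')$ and $\mathbb P_q(S_n<k')/\mathbb P_q(S_n=k')$ have positive finite limits that depend only on $p,q,t$. This follows from dominated convergence, since successive terms in each tail decay geometrically. Hence, by (15),

$$
\frac{\mathbb P_p(S_{n_2+r}\ge k+i)}{\mathbb P_p(S_{n_2}\ge k)}\longrightarrow e^{(\operatorname{logit}t-\operatorname{logit}p)(r\tau(p,t)-i)}>1,
$$

$$
\frac{\mathbb P_q(S_{n_2+r}<k+i+1)}{\mathbb P_q(S_{n_2}<k)}\longrightarrow e^{(\operatorname{logit}q-\operatorname{logit}t)(i+1-r\tau(t,q))}>1.
$$

Fix $n_2$ so large that (4) holds and both ratios exceed one. By the first, the exact test with $n=n_2+r$ needs at least $k+i+1$ cases to reject. By the second, (5) fails.

These strict inequalities, as well as $r>\gamma_2+\vartheta h_1$, persist when $(p_1,q_1)=(1+\eta)(p,q)$ for small $\eta>0$. Then (1) holds, and $\kappa<1$ gives $n\ge\kappa(n_2+\gamma_2)+\vartheta h_1$. ∎

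### 6.3 Proof of Theorem 3

Keep $k=c+1$ fixed, and write $x_u(n)$ for the quantile with $m=n-c$. Since the second test has power at least $\frac12$, Lemma 1(i) gives $n_2q_2>c$. Hence $n_1>c\ge1$.

*Size.* Let $n>c$ be an integer satisfying the upper bound in (9), and put $T(n,x)=(nx-c)/\sqrt{1-x}$. For $n>c$ this function is strictly increasing in both arguments. We have

$$
c-np_1\ge(c-n_2p_2)\Big(1-\frac{p_1-p_2}2\Big)\ge(c-n_2p_2)\sqrt{\frac{1-p_1}{1-p_2}}.
$$

Thus $T(n,p_1)\le T(n_2,p_2)$, which in particular forces $n<n_2$. Let $u\le\alpha$ be the size of the second test, so that $p_2=x_u(n_2)$. Lemma 1(iii) gives $T(n_2,p_2)\le T(n,x_u(n))$. Hence $p_1\le x_u(n)$, and so

$$
1-F_{n,p_1}(c)\le\alpha. \tag{16}
$$

This also holds, trivially, for $n=c$.

*Power.* Now let $u=\mathcal P(\psi_{2,n_2,\alpha})$, so that $q_2=x_u(n_2)$. For an integer $n\in[n_1,n_2]$, Lemma 1(ii) gives $nx_u(n)\le n_2q_2\le nq_1$. At least one of these inequalities is strict, because $n_1<n_2$. Hence

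$$
1-F_{n,q_1}(c)>\mathcal P(\psi_{2,n_2,\alpha}). \tag{17}
$$

Together, (16) and (17) prove the claim about (9). Since $n_1\le(p_2/p_1)n_2$, they also prove the claim about $\lceil n_1\rceil$, and (3) when $n_1$ is an integer.

Otherwise, use (16) at $n=\lfloor n_1\rfloor$ and (17) at $n+1$. Then (3) follows, as in Stoepker (2024), from

$$
F_{n,q}(c)-F_{n+1,q}(c)=q\,\mathbb P_q(S_n=c)
$$

and the bound $\mathbb P_q(S_n=c)\le(2enq(1-q))^{-1/2}$ of Herzog (1947). ∎

### 6.4 Proof of Lemma 1

**Step 1: derivatives of quantiles.** Let $Y\sim\mathrm{Beta}(k,m)$ and $g(x)=x(1-x)I'(x)$. Define

$$
a(x)=\frac{\operatorname{Cov}(\mathbf 1\{Y>x\},\log Y)}{g(x)},\qquad b(x)=\frac{\operatorname{Cov}(\mathbf 1\{Y>x\},-\log(1-Y))}{g(x)}.
$$

Both functions are positive. Differentiating $I(x_u)=u$ gives

$$
\partial_kx_u=x_u(1-x_u)\,a(x_u),\qquad \partial_mx_u=-x_u(1-x_u)\,b(x_u). \tag{18}
$$

The symmetry $(k,m,x)\mapsto(m,k,1-x)$ interchanges $a$ and $b$.

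Put $\mathcal Af(x)=x(1-x)f'(x)+(k-(n+1)x)f(x)$, so that $(gf)'=I'\,\mathcal Af$. If $gf$ vanishes at $0$ and $1$ and $\mathcal Af(Y)$ is integrable, then integration gives

$$
g(x)\big(a(x)-f(x)\big)=\operatorname{Cov}\big(\mathbf 1\{Y>x\},\ \log Y+\mathcal Af(Y)\big). \tag{19}
$$

Take $f(x)=Cx^{-1/2}$ with $C=\big((k-\frac12)(n+\frac12)\big)^{-1/2}$. By the inequality of arithmetic and geometric means,

$$
x\frac d{dx}\big(\log x+\mathcal Af(x)\big)=1-\frac C2\Big((k-\tfrac12)x^{-1/2}+(n+\tfrac12)x^{1/2}\Big)\le0.
$$

The covariance in (19) is then nonpositive, so $a\le f$. By symmetry,

$$
b(x)\le\big((1-x)(m-\tfrac12)(n+\tfrac12)\big)^{-1/2}. \tag{20}
$$

**Step 2: an integral representation.** For $y>0$ let

$$
w(y)=y^{-k}(1+y)^{-m}\int_0^yv^{k-1}(1+v)^{m-1}\,dv.
$$

Then $y(1+y)w'+(k+(n+1)y)w=1$. Since $m\ge1$, we also have $0<w(y)\le1/(k(1+y))$. We claim that

$$
a(x)=\int_0^\infty\frac{w(y)}{x+y}\,dy. \tag{21}
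$$

Call the right side $f(x)$. With $\mathcal A$ acting on $x$, the differential equation for $w$ gives

$$
w(y)\,\mathcal A\frac1{x+y}=-\partial_y\frac{y(1+y)w(y)}{x+y}+\frac1{x+y}-nw(y).
$$

Integrate over $0<y<R$, subtract the results for two values of $x$, and let $R\to\infty$. The difference of the boundary terms is $O(w(R))$ and so vanishes in the limit. It follows that $\log x+\mathcal Af(x)$ is constant. Moreover, $f(x)\le\log(1/x)/(k(1-x))$, so $gf$ vanishes at both endpoints. Now (19) proves (21).

We next compare $w$ with $1/\ell$, where $\ell(y)=A+By$ and $A,B>0$. The function $H=y^k(1+y)^m(w-1/\ell)$ vanishes at $0$ and satisfies

$$
H'=\frac{y^{k-1}(1+y)^{m-1}}{\ell^2}\,Q,\qquad Q=\ell^2-(k+(n+1)y)\ell+By(1+y).
$$

The polynomial $Q$ has constant term $A(A-k)$, and its coefficient of $y^2$ is $B(B-n)$. For $\ell=k+ny$ it equals $(m-1)y\ge0$. If the two coefficients have opposite signs, then $Q$ has exactly one positive root. We obtain three facts:

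- **(W1)** If $A\ge k$ and $B\ge n$, then $w\ge1/(k+ny)\ge1/\ell$.
- **(W2)** If $A<k$ and $B>n$, then $w-1/\ell$ is negative near $0$ and changes sign at most once.
- **(W3)** If $A>k$ and $B<n$, then $w-1/\ell$ is positive near $0$ and changes sign at most once.

By (21), $xa(x)$ is increasing. By (W1) and the inequality of means,

$$
a(x)\ge\int_0^\infty\frac{n\,dy}{(k+ny)(nx+ny)}\ge\frac2{k+nx}.
$$

By symmetry,

$$
(1-x)b(x)\ \text{is decreasing},\qquad b(x)\ge\frac2{m+n(1-x)}. \tag{22}
$$

**Step 3: the median.** Suppose $\mu\le\frac12$. Put $V=\mu(1-\mu)$, $d=k-(n+1)\mu$ and $\rho_0=(1-2\mu)/3$. We show that

$$
0\le d\le\rho_0,\qquad \mu a(\mu)\le(1-\mu)b(\mu). \tag{23}
$$

If $\mu=\frac12$, then $k=m$ and (23) follows from symmetry. Let $\mu<\frac12$.

For $v>0$ let $x_-(v)<\mu<x_+(v)$ be the solutions of $D(\mu\|x)=v$. In this step primes denote derivatives in $v$, so $x_\pm'=x_\pm(1-x_\pm)/(x_\pm-\mu)$. Put $r_\pm=|x_\pm-\mu|$ and

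$$
\sigma=\frac1{r_+}+\frac1{r_-},\qquad \rho=1-2\mu+V\Big(\frac1{r_+}-\frac1{r_-}\Big),\qquad \zeta=\log\frac{r_+^3\,x_-(1-x_-)}{r_-^3\,x_+(1-x_+)}.
$$

Using $x(1-x)=V+(1-2\mu)(x-\mu)-(x-\mu)^2$, we find

$$
(\operatorname{logit}x_+-\operatorname{logit}x_-)'=\sigma,\qquad \Big(\log\frac{r_+}{r_-}\Big)'=\sigma\rho,\qquad \zeta'=3\sigma(\rho-\rho_0).
$$

Furthermore,

$$
\rho'=V\Big(\frac{x_-(1-x_-)}{r_-^3}-\frac{x_+(1-x_+)}{r_+^3}\Big),
$$

so $\rho'$ has the sign of $\zeta$.

As $v\downarrow0$, Taylor expansion gives $r_\pm=\sqrt{2Vv}\pm\frac23(1-2\mu)v+O(v^{3/2})$. Hence $\rho\to\rho_0$ and $\zeta\to0$. Since

$$
\big((\rho-\rho_0)\zeta\big)'=\rho'\zeta+3\sigma(\rho-\rho_0)^2\ge0,
$$

we have $(\rho-\rho_0)\zeta\ge0$. Therefore $(\rho-\rho_0)\rho'\ge0$, so $|\rho-\rho_0|$ is nondecreasing and $\rho-\rho_0$ cannot change sign. As $v\to\infty$ we have $r_+\to1-\mu$ and $r_-\to\mu$, so $\rho\to0$. Thus $\rho$ is nonincreasing, from $\rho_0$ to $0$.

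The density of $\operatorname{logit}Y$ at $\operatorname{logit}x$ is $g(x)$, which is proportional to $\exp\big(-(n+1)D(\mu\|x)+d\operatorname{logit}x\big)$. Restricted to the events $\{Y>\mu\}$ and $\{Y<\mu\}$, the variable $D(\mu\|Y)$ therefore has densities

$$
\pi_\pm(v)=C_0\,\frac{\exp\big(-(n+1)v+d\operatorname{logit}x_\pm\big)}{r_\pm},
$$

with a common constant $C_0$. Each has total mass $\frac12$. The function $\log(\pi_+/\pi_-)$ tends to $0$ as $v\downarrow0$ and has derivative $\sigma(d-\rho)$. If $d\le0$ or $d\ge\rho_0$, it has constant sign and is not identically zero, which contradicts the equality of the masses. Hence $0<d<\rho_0$.

The function thus first decreases and then increases. So $\pi_+-\pi_-$ changes sign once, from negative to positive, at some $v_0$. Consequently

$$
0\le\int_0^\infty(v-v_0)(\pi_+-\pi_-)\,dv=2\operatorname{Cov}\big(\mathbf 1\{Y>\mu\},D(\mu\|Y)\big)=2g(\mu)\big((1-\mu)b(\mu)-\mu a(\mu)\big).
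$$

This proves (23).

**Step 4: conclusion.** Still let $\mu\le\frac12$, and put $\epsilon=k-n\mu=d+\mu$. By (23), $0<\epsilon\le(1+\mu)/3\le\frac12$. It follows that $nV\ge\frac14$, and that $n(1-\mu)=m-1+\epsilon\le m-\frac12$. Expanding $km=(n\mu+\epsilon)(n(1-\mu)+1-\epsilon)$ gives

$$
n'=n+\frac{\mu+\epsilon(1-2\mu)}V+\frac{\epsilon(1-\epsilon)}{nV}\le n+\frac{1+2V}{3V}+1.
$$

This proves (i) for $\mu\le\frac12$, and symmetry gives the other case.

By (23) and (20),

$$
n\mu a(\mu)\le n(1-\mu)b(\mu)\le\sqrt{\frac n{n+1/2}}<1.
$$

By symmetry, both $n\mu a(\mu)<1$ and $n(1-\mu)b(\mu)<1$ hold for all $k,m\ge1$. From (18),

$$
\partial_k\big(n(1-\mu)\big)=(1-\mu)\big(1-n\mu a(\mu)\big),\qquad \partial_m(nx_u)=x_u\big(1-n(1-x_u)b(x_u)\big).
$$

Together with the first part of (22), this proves (ii). Finally,

$$
\partial_m\frac{nx_u-k+1}{\sqrt{1-x_u}}=\frac{x_u}{\sqrt{1-x_u}}\Big(1-\frac{m+n(1-x_u)}2\,b(x_u)\Big),
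$$

and the second part of (22) proves (iii). ∎

### 6.5 Proof of Lemma 2

By symmetry it suffices to differentiate in $k$, which we denote by a dot. Let $W$ be either $n$ or $n'$, and put $K=W\mu$ and $L=W(1-\mu)$. With $x=x_u$, equation (18) gives

$$
\partial_k\big(WD(\mu\|x_u)\big)=\dot K\log\frac\mu x+\dot L\log\frac{1-\mu}{1-x}+W(x-\mu)a(x).
$$

Define a bounded function $\varphi$ on $\big(-\frac1{1-\mu},\frac1\mu\big)$ by

$$
\varphi(\xi)=\dot L\quad\text{for }\xi\le0,\qquad \varphi\Big(\frac1{\mu+y}\Big)=W(\mu+y)w(y)-\dot K\quad\text{for }y>0.
$$

Substituting $\xi=1/(\mu+y)$ in (21) yields

$$
\partial_k\big(WD(\mu\|x_u)\big)=(x-\mu)\int\frac{\varphi(\xi)}{1+(x-\mu)\xi}\,d\xi.
$$

The denominator is positive throughout the interval. Since $\dot\mu=\mu(1-\mu)a(\mu)$, we also have

$$
\int\varphi(\xi)\,d\xi=Wa(\mu)-\frac{\dot K}\mu+\frac{\dot L}{1-\mu}=0.
$$

Hence, for any $\xi_0$ in the interval,

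$$
\partial_k\big(WD(\mu\|x_u)\big)=(x-\mu)^2\int\frac{(\xi_0-\xi)\,\varphi(\xi)}{(1+(x-\mu)\xi)(1+(x-\mu)\xi_0)}\,d\xi. \tag{24}
$$

It remains to show that $\varphi$ changes sign once, in the appropriate direction. When $\dot K>0$, the value $\varphi(1/(\mu+y))$ has the sign of $w(y)-1/(A+By)$, where $A=K/\dot K$ and $B=W/\dot K$. Note that $\xi$ decreases as $y$ increases.

*The case $W=n$.* Here $\dot L>0$ by Lemma 1(ii), and $\dot K=\mu+n\dot\mu>0$. Since $\dot K+\dot L=1$, we get $B>n$. If $A\ge k$, then (W1) would give $\int\varphi>0$. Hence $A<k$, that is,

$$
\partial_k\log(n\mu)>1/k. \tag{25}
$$

By (W2), $\varphi$ is nonnegative to the left of some $\xi_0$ and nonpositive to its right. Thus (24) is nonnegative.

*The case $W=n'$.* Now $K=km/(n(1-\mu))$ and $L=km/(n\mu)$. Lemma 1(ii) gives $\dot K/K<1/k$, and (25) gives $\dot L<0$. If $\dot K\le0$, then $\varphi>0$ for $\xi>0$. If $\dot K>0$, then $A>k$, so either (W1) or (W3) applies. In every case $\varphi$ is nonpositive to the left of some $\xi_0$ and nonnegative to its right. Thus (24) is nonpositive.

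To obtain (11), increase both parameters to a common value $r$ and let $r\to\infty$. Then $\mu=\frac12$ and $n\sim n'\sim2r$. The asymptotic normality of $\mathrm{Beta}(r,r)$ gives $\sqrt{8r}\,(x_u-\frac12)\to z_u$. Since $D(\frac12\|x)=-\frac12\log\big(1-4(x-\frac12)^2\big)$, both monotone quantities converge to $z_u^2/2$. ∎

### 6.6 Proof of Lemma 3

Direct calculation gives $\Lambda(0)=\Lambda(1)=0$ and

$$
\Lambda'(0)=D(p\|q),\qquad \Lambda'(1)=-D(q\|p),\qquad \Lambda''(s)=-\delta^2t_s(1-t_s).
$$

In particular, $\Lambda>0$ on $(0,1)$ and $\kappa$ is finite.

(i) For every $y\in[p,q]$, identity (12) gives

$$
\inf_{0<s<1}\frac{(1-s)D(y\|p)+sD(y\|q)}{\Lambda(s)}=1.
$$

Indeed, for interior $y$ we take $t_s=y$. For an endpoint we let $t_s\to y$, in which case $D(y\|t_s)$ vanishes to second order and $\Lambda(s)$ only to first order. This proves both assertions about $M$.

If $z_\alpha=z_\beta=0$, then $N=0$ and any $t$ will do. Otherwise, $D(t\|p)/D(t\|q)$ runs continuously from $0$ to $\infty$ on $[p,q]$. So both equalities hold for some $t$ and some $M>0$, and then $M=N$.

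For the remaining parts we use the following observation. Let $f$ be smooth on $[0,1]$, with $f(0)=f(1)=0$ and $f'(0)>0>f'(1)$. Suppose that $f\le0$ at some interior point. By the mean value theorem, $f'$ takes the signs $+,-,+,-$ in this order. Hence $f''$ takes the signs $-,+,-$ in this order.

(ii) Take $f(s)=\Lambda(s)-\lambda s(1-s)$ with $\lambda<\delta/h$. Then $f''=2\lambda-\delta^2t_s(1-t_s)$. Since $t_s(1-t_s)$ is unimodal, the pattern $-,+,-$ is impossible. So $f\ge0$, and we let $\lambda\uparrow\delta/h$.

(iii) Let $\kappa_0$ be the right side of (6). Letting $s\to0$ and $s\to1$ shows that $\kappa\ge\kappa_0$. Take $\lambda>\kappa_0$ and $f=\lambda\Lambda_1-\Lambda_2$. With $C_j(s)=\cosh\big(\frac12(\operatorname{logit}p_j+s\delta_j)\big)$ we have $\Lambda_j''=-\delta_j^2/(4C_j^2)$. Hence $f''$ has the sign of

$$
E=\delta_2C_1-\sqrt\lambda\,\delta_1C_2.
$$

Since $C_j''=\delta_j^2C_j/4$ and $\delta_1\ge\delta_2$, we have $E''\ge\delta_1^2E/4$. So $E$ has no positive local maximum, which rules out the pattern $-,+,-$. Thus $f\ge0$ and $\kappa\le\lambda$. Letting $\lambda\downarrow\kappa_0$ completes the proof. ∎

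## References

Alfers, D. and H. Dinges (1984). A normal approximation for beta and gamma tail probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 65, 399–420.

Anderson, T. W. and S. M. Samuels (1967). Some inequalities among binomial and Poisson probabilities. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Volume 1.

Arab, I., P. E. Oliveira and T. Wiklund (2021). Convex transform order of Beta distributions with some consequences. *Statistica Neerlandica* 75. arXiv:2005.08204.

Bahadur, R. R. (1960). Stochastic comparison of tests. *Ann. Math. Statist.* 31, 276–295.

Berg, C. and H. L. Pedersen (2006). The Chen–Rubin conjecture in a continuous setting. *Methods Appl. Anal.* 13, 63–88.

Bruno, R., A. Vandenbroucque and A. R. Esposito (2026). Finite-sample binary hypothesis testing via Rényi divergences: strong converse and local privacy. arXiv:2609.27617.

Chernick, M. R. and C. Y. Liu (2002). The saw-toothed behavior of power versus sample size and software solutions. *Amer. Statist.* 56, 149–155.

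Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 493–507.

Hald, A. (1967). The determination of single sampling attribute plans with given producer's and consumer's risk. *Technometrics* 9, 401–415.

Herzog, F. (1947). Solution to Problem 4186. *Amer. Math. Monthly* 54, 485–487.

Hodges, J. L. and E. L. Lehmann (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27, 324–335.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 713–721.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 369–401.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kerman, J. (2011). A closed-form approximation for the median of the beta distribution. arXiv:1111.0433.

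Lyon, R. F. (2026). On the median of the beta distribution in relation to the median of the gamma distribution. arXiv:2610.39202.

Mu, X., L. Pomatto, P. Strack and O. Tamuz (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 475–506.

Peizer, D. B. and J. W. Pratt (1968). A normal approximation for binomial, F, beta, and other common, related tail probabilities, I. *J. Amer. Statist. Assoc.* 63, 1416–1456.

Pensia, A., V. Jog and P.-L. Loh (2024). The sample complexity of simple binary hypothesis testing. *Conference on Learning Theory*.

Stoepker, I. V. (2024). Efficient sampling in disease surveillance through subpopulations: sampling canaries in the coal mine. arXiv:2405.10742, revised version.

Zubkov, A. M. and A. A. Serov (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 539–544.
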